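# STABILITY AND SHARP TRACKING RATES OF THE TWO TIME-SCALE FEASIBLE DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two time-scale feasible direction algorithm with constant step-sizes $\alpha\ll\beta$ is studied for a smooth non-convex objective and smooth convex constraints, all observed in state-dependent noise. The feasible domain is assumed to be bounded and to have a Slater point, and the noise to satisfy local moment conditions of order $k\ge2$. As $\alpha/\beta,\ \beta^{1+k/2}/\alpha\to0$, the iterates are shown to stay bounded and to track the Frank-Wolfe differential inclusion on finite horizons, with probability tending to one. Under additional curvature and linear independence conditions along the limit trajectory, the mean tracking error on the event of boundedness is $O(\alpha/\beta+\int\beta/(\sqrt\beta+d(t))\,dt)$, where $d(\cdot)$ is the strict complementarity margin. For polynomially related step-sizes, this order is attained for every Lipschitz margin $d:[0,1]\to[0,1/4]$. The results are applied to finite Markov decision problems.

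**Keywords:** Constrained optimization, two time-scale stochastic approximation, Frank-Wolfe method, convergence rate, Markov decision problems.

## 1. INTRODUCTION

Two time-scale stochastic approximation is usually analyzed in one of three ways: by the ODE method, by averaging, or by finite-time estimates. The ODE method identifies the trajectory followed by the slow iterates. However, it requires bounded iterates and a globally stable fast equilibrium (Borkar, 1997). Averaging arguments allow more general fast dynamics and lead to differential inclusions. However, they also presuppose boundedness, and they give no rates (Yaji and Bhatnagar, 2016), (Borkar, 2024). Finite-time estimates give rates, but rely on contraction or strong monotonicity. The closest result of this kind is (Singh *et al.*, 2026), which bounds the trajectory error under Markov noise and projections when the fast map is a contraction. It yields convergence exponents close to $1/3$, and close to $1/2$ under further conditions on the slow dynamics. The influence of local smoothness on the slow rate near an equilibrium is studied in (Han *et al.*, 2024), (Sarkar and Aggarwal, 2026).

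The algorithm of (Tadić *et al.*, 2005) couples a slow Frank-Wolfe recursion with a fast Arrow-Hurwicz recursion for the direction-finding problem. (For a related primal-dual method which uses a linear minimization oracle, see (Wei and Neely, 2018).) Its fast drift is not strongly monotone, its fast flow can oscillate forever if the constraints are linear, and nothing confines its iterates to a bounded set. Theorem 1 of (Tadić *et al.*, 2005) states, without a rate, that the slow iterates approach the exact Frank-Wolfe iterates in probability as $\alpha/\beta\to0$ and $\beta^2/\alpha\to0$.

In this paper, that theorem is corrected and strengthened for the same, unmodified algorithm.

(i) For any bounded feasible domain with a Slater point, stability and tracking of the Frank-Wolfe inclusion are proved. The condition $\beta^2/\alpha\to0$ becomes $\beta^{1+k/2}/\alpha\to0$ under noise conditions of order $k$. The original conclusion follows if the inclusion has a unique solution, and an example shows that it can fail otherwise.

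(ii) Under curvature and linear independence conditions, the tracking error is bounded in terms of the strict complementarity margin. The active set may change, and strict complementarity may fail on any set of times.

(iii) The bound is shown to be attained for every Lipschitz margin $d:[0,1]\to[0,1/4]$, for polynomially related step-sizes. For a positive margin and $k>2$, it gives the order $\sqrt\alpha$, which no method with $1/\alpha$ observations can improve in general. This order is reached at $\beta=\sqrt\alpha$, a choice excluded by $\beta^2/\alpha\to0$.

Several tools are borrowed. The noise decomposition and the perturbed Lyapunov function technique come from (Benveniste *et al.*, 1990), (Kushner and Yin, 1997). Averaging of saddle point iterates follows (Nedić and Ozdaglar, 2009), the passage to an inclusion follows (Benaïm *et al.*, 2005), and the inversion of the linearized recursion follows (Polyak and Juditsky, 1992). Lyapunov functions with a bilinear primal-dual term appear in (Qu and Li, 2019), (Tang *et al.*, 2020) for augmented Lagrangian flows. The new ingredients are the stability argument, a nonlinear cross term compatible with the projection of the multipliers, and estimates weighted by the margin.

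## 2. CONSTRAINED OPTIMIZATION PROBLEM

Let $f,g_1,\dots,g_q:R^p\to R$ be differentiable, $G=[g_1\cdots g_q]^T$ and $\nabla G=[\nabla g_1\cdots\nabla g_q]$. The problem is

$$\text{Minimize } f(x)\ \text{ over }\ Q=\{x:G(x)\le0\}. \tag{1}$$

Only noisy observations of $\nabla f$, $G$, $\nabla G$ are available. Stationarity is measured by

$$\Gamma(x)=\Big(\max_{y\in Q}\nabla f(x)^T(x-y)\Big)^++\|G(x)^+\|,$$

which vanishes exactly at the feasible stationary points.

Here $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_k$ is the $L^k$ norm, and $(\cdot)^+$ is the componentwise positive part. The symbols $C,c$ denote positive constants whose values may change. They may depend on the problem, the initial values, the horizon $T$ and the constants in the assumptions. They never depend on $\alpha,\beta,\sigma,b$ (introduced below) or on the number of iterations. The same convention applies to $O(\cdot)$.

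## 3. TWO TIME-SCALE FEASIBLE DIRECTION ALGORITHM

### 3.1 Deterministic Constrained Optimization

Let $h(x)$ be the set of minimizers of $\nabla f(x)^Ty$ over $y\in Q$. A *saddle point at* $x$ is a pair $(y,\mu)$ satisfying

$$y\in Q,\quad \mu\ge0,\quad \mu^TG(y)=0,\quad \nabla f(x)+\nabla G(y)\mu=0.$$

The Frank-Wolfe iterates are any sequence such that

$$\bar X_0=X_0,\qquad \bar X_{n+1}\in\bar X_n+\alpha(h(\bar X_n)-\bar X_n). \tag{2}$$

Let $\mathcal S_T$ be the set of absolutely continuous solutions on $[0,T]$ of

$$\dot x\in h(x)-x,\qquad x(0)=X_0. \tag{3}$$

### 3.2 Stochastic Constrained Optimization

Let $0<\alpha\le\beta\le1/2$, and let $X_0$, $Y_0$, $\lambda_0\ge0$ be deterministic. The algorithm of (Tadić *et al.*, 2005) is

$$\begin{aligned}
X_{n+1}&=X_n+\alpha(Y_n-X_n),\\
Y_{n+1}&=Y_n-\beta(\nabla f(X_n)+\nabla G(Y_n)\lambda_n+U_n+V_n\lambda_n),\\
\lambda_{n+1}&=(\lambda_n+\beta(G(Y_n)+W_n))^+,
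\end{aligned} \tag{4}$$

where $U_n,V_n,W_n$ are the observation errors. For $z=(y,\lambda)$, set

$$F(x,z)=(\nabla f(x)+\nabla G(y)\lambda,\ -G(y)),$$

and let $Z_n=(Y_n,\lambda_n)$, $e_n=(U_n+V_n\lambda_n,-W_n)$. Then $Z_{n+1}$ is the projection of $Z_n-\beta(F(X_n,Z_n)+e_n)$ onto $R^p\times[0,\infty)^q$.

## 4. ASYMPTOTIC RESULTS

The noise is described by a level $\sigma\ge1$ and a bias $b\ge0$. The basic case is $\sigma=1$, $b=0$; other values are needed in Section 5. Let

$$\varepsilon=\alpha/\beta,\qquad \vartheta=\sigma^2\beta.$$

Given $\rho,\delta_\rho>0$, let $\tau_\rho$ be the first $n$ such that either $\|X_n\|\vee\|Z_n\|>\rho$, or $n\ge1$ and $\|X_n-X_{n-1}\|\vee\|Z_n-Z_{n-1}\|>\delta_\rho$. Let $I_n$ be the indicator of $\{n<\tau_\rho\}$. The analysis uses the following assumptions.

**A1.** $\nabla f$ and $\nabla G$ are locally Lipschitz continuous, $g_1,\dots,g_q$ are convex, $Q$ is bounded, and $G(y^\circ)<0$ for some $y^\circ$.

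**A2.** $k\ge2$ is fixed, and $(X_n,Z_n)$ is adapted to a filtration $\{\mathcal F_n\}$. For each $\rho\ge1$, there are constants $\delta_\rho,K_\rho>0$ (independent of $\alpha,\beta,\sigma,b$) and a decomposition

$$e_n=m_n+r_n+s_{n+1}-s_n+b_n\quad\text{on }\{n<\tau_\rho\},$$

such that, for $n\ge0$, $m_n$ is $\mathcal F_{n+1}$-measurable and

$$E(m_nI_n|\mathcal F_n)=0,\qquad \|r_nI_n\|_{k/2}\le K_\rho\vartheta,\qquad \|b_n\|I_n\le K_\rho b,$$

$$\big\|(\|e_n\|+\|m_n\|+\|s_n\|+\|s_{n+1}\|)I_n\big\|_k\le K_\rho\sigma.$$

**A3.** $g_1,\dots,g_q$ have locally Lipschitz second derivatives. There are $\bar x(\cdot)\in\mathcal S_T$ and, for each $t\in[0,T]$, a saddle point $z(t)=(y(t),\mu(t))$ at $\bar x(t)$ with two properties: the gradients of the constraints active at $y(t)$ are linearly independent, and $H(t)=\sum_i\mu_i(t)\nabla^2g_i(y(t))$ is positive definite.

*Remark.* For $k=2$, $\sigma=1$, $b=0$, A2 is the noise model of (Tadić *et al.*, 2005) written for $e_n$; the product $V_n\lambda_n$ is brought to this form by summation by parts. Boundedness of $Q$ makes $h(x)$ non-empty for every value of the gradient. A3 is not used in Theorem 1. It excludes purely linear constraints, but it does not require strict complementarity.

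The first result concerns general convex constraints.

**Theorem 1.** *Let A1, A2 hold. There are $\rho,C,c>0$ such that the following holds for $\tau=\tau_\rho$ and $\varepsilon+\vartheta+b\le c$.*

*(i) For all $N\ge1$,*
$$\mathcal P(\tau\le N)\le C(1+\beta N)\vartheta^{k/2}.$$

*(ii) For all $\delta,T>0$,*
$$\mathcal P\Big(\inf_{x\in\mathcal S_T}\ \max_{n\le T/\alpha}\|X_n-x(n\alpha)\|\ge\delta\Big)\to0$$
*as $\varepsilon,\vartheta,b,\vartheta^{k/2}/\varepsilon\to0$. If $\mathcal S_T$ has only one element, then $\max_{n\le T/\alpha}\|X_n-\bar X_n\|\to0$ in probability in the same limit.*

*(iii) For all $N\ge1$,*
$$E\Big(\frac{I_N}{N}\sum_{n<N}\Gamma(X_n)\Big)\le C\Big(\frac1{\alpha N}+\sqrt\varepsilon+\vartheta+b\Big).$$

The proof is given in Appendix A. From now on, $\rho$ is the radius in Theorem 1.

*Remark.* For $\sigma=1$, $b=0$, the limit in (ii) is $\alpha/\beta,\ \beta^{1+k/2}/\alpha\to0$. For $k=2$, these are the step-size conditions of (Tadić *et al.*, 2005). If A2 holds for every $k$, then any choice $\alpha=\beta^j$, $j>1$, is allowed. If $k>6$, the choice $\alpha=N^{-3/4}$, $\beta=N^{-1/4}$ gives $\mathcal P(\tau\le N)\to0$ and the bound $O(N^{-1/4})$ in (iii). This is the exponent of the high-dimensional lower bound proved by Buzaglo and Kornowski (2026) for zero-respecting methods and a known feasible domain.

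Under A3, define the strict complementarity margin and the mean tracking error by

$$d(t)=\min_{1\le i\le q}\big(\mu_i(t)-g_i(y(t))\big),\qquad
\mathcal E=E\Big(I_N\max_{n\le N}\|X_n-\bar X_n\|\Big),$$

where $N=\lfloor T/\alpha\rfloor$. The main result is the following estimate.

**Theorem 2.** *Let A1 – A3 hold. If $\varepsilon+\vartheta+b$ is sufficiently small, then*

$$\mathcal E\le C\Big(\frac\alpha\beta+b+\int_0^T\frac{\vartheta}{\sqrt\vartheta+d(t)}\,dt\Big). \tag{5}$$

The proof is given in Appendix B.

*Remark.* Let $\sigma=1$, $b=0$, $k>2$. Theorem 2 gives the following rates, and $\mathcal P(\tau\le N)\to0$ in each case.

| Margin | Bound (5) | Choice of $\beta$ | Resulting order |
|---|---|---|---|
| positive on $[0,T]$ | $\alpha/\beta+\beta$ | $\alpha^{1/2}$ | $\alpha^{1/2}$ |
| at least $c$ times the distance to a finite set | $\alpha/\beta+\beta\log(1/\beta)$ | $(\alpha/\log(1/\alpha))^{1/2}$ | $(\alpha\log(1/\alpha))^{1/2}$ |
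| arbitrary | $\alpha/\beta+\sqrt\beta$ | $\alpha^{2/3}$ | $\alpha^{1/3}$ |

The next theorem shows that (5) is sharp, and that uniqueness cannot be omitted from Theorem 1(ii).

**Theorem 3.** *Let $T=1$.*

*(i) Let $d:[0,1]\to[0,1/4]$ be Lipschitz continuous and $j>1$. There is a problem with margin $d(\cdot)$ and bounded i.i.d. noise which satisfies A1 – A3 (with $\sigma=1$, $b=0$ and every $k$), and for which*
$$\mathcal E\ge c\Big(\frac\alpha\beta+\int_0^1\frac{\beta}{\sqrt\beta+d(t)}\,dt\Big)$$
*whenever $\alpha/\beta+\beta$ is sufficiently small and $\alpha\ge\beta^j$.*

*(ii) Let $p=q=1$, $X_0=0$, $f(x)=-x$ and $g_1(y)=y^2-1-\theta$, so that the margin is positive. Suppose that gradients are observed exactly, and values of $g_1$ in independent standard Gaussian noise. For any estimator of $\bar X_N$ based on $N=\lfloor1/\alpha\rfloor$ adaptive queries, there is $\theta\in\{0,\sqrt\alpha\}$ for which its error is at least $c\sqrt\alpha$ with probability at least $1/4$.*

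*(iii) There is a noise-free problem satisfying A1, with $h(x)$ a single point for every $x$, for which $\max_{n\le1/\alpha}\|X_n-\bar X_n\|$ stays bounded away from zero as $\alpha/\beta,\ \beta^2/\alpha\to0$.*

The proof is given in Appendix C.

*Remark.* Part (iii) is a counterexample to Theorem 1 of (Tadić *et al.*, 2005) as stated there. Part (i) shows that none of the three bounds in the table can be improved, including the logarithm. On these problems, $\beta^2/\alpha\to0$ forces $\mathcal E/\sqrt\alpha\to\infty$.

## 5. MARKOV DECISION PROBLEMS WITH AVERAGE COST AND AVERAGE CONSTRAINTS

Consider a controlled Markov chain with finitely many states and actions. For a state-action pair $\xi$, let $\pi(x,\xi)$ be the probability that the policy with parameter $x$ selects that action in that state. Let $P_x$ be the transition matrix of the state-action chain, and let $\zeta(x,\xi)=\nabla_x\log\pi(x,\xi)$. The following conditions are imposed.

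**B1.** $\pi(\cdot,\xi)$ is positive and twice continuously differentiable for each $\xi$.

**B2.** Each $P_x$ is irreducible and aperiodic, with invariant distribution $\nu_x$.

Given costs $\phi_0,\dots,\phi_q$, set $f(x)=\nu_x\phi_0$ and $g_i(x)=\nu_x\phi_i$. Two chains are simulated: given the past, $\xi_{n+1}$ and $\xi'_{n+1}$ are drawn independently from $P_{X_n}(\xi_n,\cdot)$ and $P_{Y_n}(\xi'_n,\cdot)$. For a forgetting factor $\gamma\in(0,1)$, let $S_0=S_0'=0$ and

$$S_{n+1}=(1-\gamma)S_n+\zeta(X_n,\xi_{n+1}),\qquad S'_{n+1}=(1-\gamma)S'_n+\zeta(Y_n,\xi'_{n+1}).$$

As in (Tadić *et al.*, 2005), algorithm (4) is run with $\phi_0(\xi_n)S_n$, $\phi_i(\xi'_n)S'_n$, $\phi_i(\xi'_n)$ as the observations of $\nabla f(X_n)$, $\nabla g_i(Y_n)$, $g_i(Y_n)$. For gradient estimators of this type and their bias, see (Baxter and Bartlett, 2001).

**Theorem 4.** *Let B1, B2 hold. Then A2 holds for every $k$, with $\sigma=\gamma^{-2}$ and $b=\gamma$. Consequently, Theorem 1 (under A1) and Theorem 2 (under A1, A3) apply with $\vartheta=\beta/\gamma^4$ and $b=\gamma$.*

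The proof is given in Appendix D.

## APPENDIX A. PROOF OF THEOREM 1

### A.1 Estimates on a Window

In this subsection, $\rho$ is arbitrary and the constants may depend on it. Let $\kappa_n=\|F(X_n,Z_n)+e_n\|$. Then $\|Z_{n+1}-Z_n\|\le\beta\kappa_n$ and $\|\kappa_nI_n\|_k\le C\sigma$.

Fix a deterministic window $[l,l+w)$. Maxima over $n$ are taken over $l\le n\le(l+w)\wedge\tau$, and are zero if $\tau\le l$.

**Lemma 1.** *Let $v_j$ be $\mathcal F_j$-measurable vectors such that, on $\{j<\tau\}$, $\|v_j\|\le C$ and (for $j>l$) $\|v_j-v_{j-1}\|\le C\beta(1+\kappa_{j-1})$. Then*
$$\max_n\Big|\sum_{j=l}^{n-1}v_j^Te_j\Big|\le M'+M''+Cbw,$$
*where $\|M'\|_k\le C\sigma\sqrt w$ and $\|M''\|_{k/2}\le C\vartheta w$.*

*Proof.* By the Burkholder and Minkowski inequalities, the maximum of the martingale $\sum v_j^Tm_jI_j$ has $L^k$ norm at most $C\sigma\sqrt w$. Next,

$$\sum_{j=l}^{n-1}v_j^T(s_{j+1}-s_j)=v_{n-1}^Ts_n-v_l^Ts_l-\sum_{j=l+1}^{n-1}(v_j-v_{j-1})^Ts_j.$$

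The boundary terms are at most $C\max_j(\|s_j\|+\|s_{j+1}\|)I_j$, whose $L^k$ norm is at most $C\sigma w^{1/k}$. The last sum is at most $C\beta\sum_j(1+\kappa_{j-1})\|s_j\|I_j$, whose $L^{k/2}$ norm is at most $C\beta\sigma^2w$ by Hölder's inequality. The contributions of $r_j$ and $b_j$ are bounded directly by A2. ∎

Freeze the slow variable by setting $\tilde e_j=e_j+F(X_j,Z_j)-F(X_l,Z_j)$. Inside the window and before $\tau$, $\|\tilde e_j-e_j\|\le C\alpha w$. Let

$$M_{l,w}=\max_n\Big\|\sum_{j=l}^{n-1}\tilde e_j\Big\|+\max_n\Big|\sum_{j=l}^{n-1}Z_j^T\tilde e_j\Big|+\beta\sum_{j=l}^{l+w-1}\kappa_j^2I_j.$$

Lemma 1 gives

$$M_{l,w}\le M'+M''+C(b+\alpha w)w, \tag{6}$$

with the same bounds on $M'$, $M''$.

Let $l\le l'\le n\le(l+w)\wedge\tau$ and $z'\in R^p\times[0,\infty)^q$. The projection is non-expansive and can only increase $\lambda$. Therefore,

$$\|Z_n-z'\|^2+2\beta\sum_{j=l'}^{n-1}(Z_j-z')^TF(X_l,Z_j)\le\|Z_{l'}-z'\|^2+4\beta(1+\|z'\|)M_{l,w}, \tag{7}$$

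$$\lambda_{i,n}\ge\lambda_{i,l'}+\beta\sum_{j=l'}^{n-1}g_i(Y_j)-2\beta M_{l,w}, \tag{8}$$

$$\|Y_n-Y_{l'}\|\le\beta\sum_{j=l'}^{n-1}\|\nabla f(X_l)+\nabla G(Y_j)\lambda_j\|+2\beta M_{l,w}. \tag{9}$$

By convexity and (4),

$$g_i(X_{n+1})-\varepsilon\lambda_{i,n+1}\le(1-\alpha)(g_i(X_n)-\varepsilon\lambda_{i,n})-\alpha W_{i,n}.$$

Iterate this inequality, and sum the noise by parts on each window $[l,l+w)$, where $l<n$ is a multiple of $w$. For $n\le\tau$, the result is

$$g_i(X_n)\le(1-\alpha)^ng_i(X_0)+\varepsilon\|\lambda_n\|+2\sum_l\varpi_{n,l}M_{l,w}. \tag{10}$$

Here $\varpi_{n,l}$ is the largest of the weights $\alpha(1-\alpha)^{n-1-j}$, $j<n$, in the window. Thus

$$\sum_l\varpi_{n,l}\le\alpha+\frac{\alpha}{1-(1-\alpha)^w}\le2\alpha+\frac1w.$$

Finally, let $B_i(y',y)=g_i(y')-g_i(y)-\nabla g_i(y)^T(y'-y)\ge0$. For $z=(y,\lambda)$ and $z'=(y',\mu)$, direct expansion gives

$$(z-z')^TF(x,z)=\nabla f(x)^T(y-y')+\mu^TG(y)-\lambda^TG(y')+\sum_i\lambda_iB_i(y',y). \tag{11}$$

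### A.2 Proof of Part (i)

*Geometry.* For any $r,a\ge0$, the set of points lying within distance $r$ of each of the sets $\{g_i\le a\}$ is bounded. Otherwise, such points would tend to infinity with a limiting direction $u$. Convexity would then give $g_i(y^\circ+tu)\le g_i(y^\circ)$ for all $i$ and $t\ge0$, which contradicts the boundedness of $Q$.

In particular, $\mathcal K=\{x:\max_ig_i(x)\le1+\max_ig_i(X_0)^+\}$ is compact. Let $C_0=(1+\operatorname{diam}Q)\max_{\mathcal K}\|\nabla f\|$. Choose $r_0>0$ such that every $g_i$ is at most $-r_0$ on the closed ball of radius $r_0$ about $y^\circ$.

By the Slater condition, there is a saddle point $z^*=(y^*,\mu^*)$ at each $x\in\mathcal K$. It satisfies $\nabla f(x)^Ty+G(y)^T\mu^*\ge\nabla f(x)^Ty^*$ for all $y$. Taking $y=y^\circ$ gives $\|\mu^*\|\le C_0/r_0$. Hence $\|z^*\|$ and $\|(y^\circ,\mu^*)\|$ have a common bound $R_0$.

The tangent plane of $g_i$ at $y$ is at most $-r_0$ on the above ball, so

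$$\nabla g_i(y)^T(y-y^\circ)-g_i(y)\ge r_0(1+\|\nabla g_i(y)\|).$$

Let $\Lambda(z)=\sum_i\lambda_i(1+\|\nabla g_i(y)\|)$. For $\lambda\ge0$, (11) now yields

$$(z-z^*)^TF(x,z)\ge0,\qquad (z-(y^\circ,\mu^*))^TF(x,z)\ge r_0\Lambda(z)-C_0. \tag{12}$$

*Constants.* Let $\Lambda_0=(1+4C_0)/(2r_0)$ and $r_1=2C_0+\Lambda_0+1$. Let $R_1$ bound the norms of the points lying within distance $r_1$ of each set $\{g_i\le4\Lambda_0+9\}$. Put

$$R=\|Z_0\|\vee(R_1+\Lambda_0+2R_0+1),\qquad L=\lceil(R+R_0)^2+1\rceil,$$

$$\rho=R+2R_0+1+\max_{x\in\mathcal K}\|x\|.$$

Choose $\delta\in(0,1/12]$ with $4(1+R_0)\delta\le1$ and $\sqrt\delta\le\delta_\rho$. Let $\ell=\lceil1/\beta\rceil$ and $w=L\ell$, so that $\ell\ge2$ and $1\le\beta\ell\le2$.

Let $\mathcal G$ be the event that $\beta M_{l,w}\le\delta$ for all multiples $l<N$ of $w$. If $\varepsilon+b$ is small, the last term in (6) is at most $\delta/(3\beta)$. Markov's inequality applied to $M'$ and $M''$ bounds the failure probability of each window by $C\vartheta^{k/2}$. Therefore $\mathcal P(\mathcal G^c)\le C(1+\beta N)\vartheta^{k/2}$.

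It remains to show that $\tau>N$ on $\mathcal G$. We may assume $\varepsilon\rho\le1/2$ and $2\alpha\rho\le\delta_\rho$.

*One window.* On $\mathcal G$, consider a window with $l<\tau\wedge N$ and $\|Z_l\|\le R$. In (10), the last two terms add up to at most $\varepsilon\rho+6\delta\le1$, so $X_l\in\mathcal K$. By (7) and the first part of (12),

$$\|Z_n\|\le\|Z_{l'}\|+2R_0+1,\qquad l\le l'\le n\le(l+w)\wedge\tau. \tag{13}$$

Hence $\|Z_n\|\le\rho$ for these $n$. Also $\|X_n\|\le\rho$, since $X_n$ is a convex combination of earlier iterates. The increments of $X$ and $Z$ in the window are at most $2\alpha\rho$ and $\sqrt\delta$. Consequently, $\tau>l+w$.

By (7) and the second part of (12),

$$2r_0\beta\sum_{j=l}^{l+w-1}\Lambda(Z_j)\le(R+R_0)^2+1+4C_0L\le2r_0\Lambda_0L.$$

Thus one of the $L$ consecutive sub-windows of length $\ell$ satisfies $\beta\sum_j\Lambda(Z_j)\le\Lambda_0$. By (9), any two $Y_j$ in it are within distance $r_1$ of each other.

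Suppose that, for some $i$, $g_i(Y_j)>4\Lambda_0+9$ throughout this sub-window. Then (8) gives

$$\beta\sum_j\lambda_{i,j}\ge(4\Lambda_0+9)\beta^2\ell(\ell-1)/2-2>\Lambda_0,$$

which is impossible. So every $Y_j$ in the sub-window is within distance $r_1$ of each set $\{g_i\le4\Lambda_0+9\}$, and $\|Y_j\|\le R_1$. Moreover, $\|\lambda_j\|\le\Lambda_0$ for at least one such $j$. Applying (13) with $l'=j$ gives $\|Z_{l+w}\|\le R$. Induction over the windows proves (i).

### A.3 Proof of Parts (ii) and (iii)

Now let $w=\lceil(\alpha\beta)^{-1/2}\rceil$ and $\eta=\sqrt\varepsilon+\vartheta+b$. Then $\alpha w\le2\sqrt\varepsilon$, $1/(\beta w)\le\sqrt\varepsilon$ and $\sigma/\sqrt w\le(\vartheta\sqrt\varepsilon)^{1/2}\le\eta$. By (6), $EM_{l,w}\le C\eta w$.

For a multiple $l$ of $w$, let $\hat Y_l$ be the average of $Y_j$ over $[l,l+w)$, and let

$$\eta_l=\Big(\max_{y\in Q}\nabla f(X_l)^T(\hat Y_l-y)\Big)^++\|G(\hat Y_l)^+\|.$$

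Use (7) and (11) with $z'=(y,0)$ for the first term. Use (8) and convexity for the second. On $\{l+w<\tau\}$, this gives $\eta_l\le C(1/(\beta w)+M_{l,w}/w)$. Hence

$$E(\eta_lI_{l+w})\le C\eta. \tag{14}$$

*Part (ii).* Let $N=w\lceil T/(\alpha w)\rceil$ and $\Delta=\alpha w(1+\sum_{l<N}\eta_l)$. By (i) and (14), $\mathcal P(\tau\le N)\to0$ and $E(\Delta I_N)\to0$. It therefore suffices to prove a deterministic statement: every sequence of sample paths with $\tau>N$ and $\Delta\to0$ has a subsequence converging uniformly to an element of $\mathcal S_T$.

Let $x^\alpha$ interpolate $X_n$ linearly at the times $n\alpha$, and let $y^\alpha=\hat Y_l$ on $[l\alpha,(l+w)\alpha)$. Then

$$x^\alpha(t)=X_0+\int_0^t(y^\alpha-x^\alpha)+O(\alpha w).$$

The functions $x^\alpha$ are uniformly Lipschitz and the $y^\alpha$ are uniformly bounded. Along a subsequence, $x^\alpha\to x$ uniformly and $y^\alpha\to y$ weakly in $L^2[0,T]$, with $\dot x=y-x$. Convex integral functionals are weakly lower semicontinuous, so $\int_0^Tg_i(y)^+=0$, and $y(t)\in Q$ almost everywhere. Furthermore,

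$$\int_0^T\max_{y'\in Q}\nabla f(x(t))^T(y(t)-y')\,dt\le0.$$

The integrand is non-negative, so $y(t)\in h(x(t))$ almost everywhere. Thus $x\in\mathcal S_T$.

The same argument applies to (2), with $w=1$ and $\eta_l=0$. If $\mathcal S_T$ has one element, both recursions approach it.

*Part (iii).* Work on $\{\tau>N\}$, and let $\Gamma_0(x)=\max_{y\in Q}\nabla f(x)^T(x-y)$. By smoothness,

$$\Gamma_0(X_n)\le\frac{f(X_n)-f(X_{n+1})}\alpha+C\alpha+\max_{y\in Q}\nabla f(X_n)^T(Y_n-y).$$

Over a complete window, the last term sums to at most $w(\eta_l+C\alpha w)$. An incomplete window contributes at most $Cw\le C/\alpha$. By (14), $E(I_N\sum_{n<N}\Gamma_0(X_n))\le C(1/\alpha+N\eta)$.

For $a=\max_ig_i(x)^+$, the point $(r_0x+ay^\circ)/(r_0+a)$ belongs to $Q$. Hence $\Gamma(x)\le\Gamma_0(x)+C\|G(x)^+\|$ for $\|x\|\le\rho$. Finally, (10) gives $E(I_N\|G(X_n)^+\|)\le C((1-\alpha)^n+\eta)$. Summation over $n$ proves (iii). ∎

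## APPENDIX B. PROOF OF THEOREM 2

### B.1 The Path of Saddle Points

Both $\bar x(t)$ and $\bar X_n$ stay in the convex hull of $Q\cup\{X_0\}$, which is contained in $\mathcal K$. Let $A(t)=\nabla G(y(t))$.

Since $H(t)$ is positive definite, $y(t)$ is the only minimizer of the Lagrangian with multiplier $\mu(t)$. It is therefore the only element of $h(\bar x(t))$. By linear independence, the multiplier is unique too. Saddle points are uniformly bounded, and limits of saddle points are saddle points. Hence $z(\cdot)$ is continuous.

By compactness of $[0,T]$, there is $c_0>0$ such that, for all $t$,

$$\sum_i\mu_i(t)B_i(y,y(t))\ge c_0\|y-y(t)\|^2\quad\text{if }\|y\|\le\rho, \tag{15}$$

$$\|A(t)v\|\ge c_0\|v\|\quad\text{if $v$ is supported on }\{i:g_i(y(t))\ge-c_0\}. \tag{16}$$

Here (15) holds near $y(t)$ by Taylor's formula, and extends to the ball by convexity.

If $y'\in h(x)$, then (15) gives

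$$c_0\|y'-y(t)\|^2\le\nabla f(\bar x(t))^T(y'-y(t))\le(\nabla f(\bar x(t))-\nabla f(x))^T(y'-y(t)).$$

So $\|y'-y(t)\|\le C\|x-\bar x(t)\|$ for $x\in\mathcal K$. It follows that $y(\cdot)$ is Lipschitz continuous and, by Gronwall's inequality, that

$$\max_{n\le N}\|\bar X_n-\bar x(n\alpha)\|\le C\alpha. \tag{17}$$

For $t'$ close to $t$, (16) applies to $\mu(t')-\mu(t)$, and the saddle point equations give $A(t)(\mu(t')-\mu(t))=O(|t'-t|)$. Thus $z(\cdot)$, $A(\cdot)$, $H(\cdot)$ and $d(\cdot)$ are Lipschitz continuous.

### B.2 A Lyapunov Function

For scalars $s,v$, let $\chi(s,v)=sv^3/(s^2+v^2)$, with $\chi(0,0)=0$. This function is smooth away from the origin and homogeneous of degree two, so its gradient is globally Lipschitz. Differentiation gives

$$|\partial_1\chi-v|\le2|s|,\qquad|\partial_2\chi|\le3\min\{|s|,|v|\}. \tag{18}$$

The second bound fails for the bilinear term $sv$. It is what controls the projection without strict complementarity.

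For $z=(y,\lambda)$, write $u=y-y(t)$ and $v=\lambda-\mu(t)$. Define

$$\Phi(t,z)=\tfrac12\|z-z(t)\|^2+\theta\sum_i\chi\big(\nabla g_i(y(t))^Tu,\ v_i\big).$$

For small $\theta>0$, $\Phi$ lies between two positive multiples of $\|z-z(t)\|^2$. Its gradient in $z$ is globally Lipschitz and vanishes at $z(t)$. For $\|z\|\le\rho$,

$$\begin{aligned}
|\Phi(t',z)-\Phi(t,z)|&\le C|t'-t|\,(\|z-z(t)\|+|t'-t|),\\
\|\nabla_z\Phi(t',z)-\nabla_z\Phi(t,z)\|&\le C|t'-t|.
\end{aligned} \tag{19}$$

**Lemma 2.** *The constant $\theta$ can be chosen so that the following holds. Let $\|z\|\le\rho$, $\lambda\ge0$, $\psi\in[0,\infty)^q$, and $D=\mu(t)^T\psi-\lambda^TG(y(t))\ge0$. Then*

$$\nabla_z\Phi(t,z)^T\big(F(\bar x(t),z)-(0,\psi)\big)\ge c(\|z-z(t)\|^2+D)-C\lambda^T\psi.$$

*Proof.* The saddle point equations give

$$\nabla f(\bar x(t))^Tu+\mu(t)^TG(y)=\sum_i\mu_i(t)B_i(y,y(t)).$$

By (11) and (15), the quadratic part of $\Phi$ therefore contributes at least $c_0\|u\|^2+D-\lambda^T\psi$.

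Consider the sum multiplying $\theta$. By (18), its $y$-gradient is $A(t)v+O(\|u\|)$. The $y$-component of $F$ is also $A(t)v+O(\|u\|)$. Their inner product is at least $\frac12\|A(t)v\|^2-C\|u\|^2$.

The contribution of the $\lambda$-components has absolute value at most

$$C\sum_i\min\{\|u\|,|v_i|\}\big(|g_i(y(t))|+\|u\|+\psi_i\big)\le C(\|u\|^2+D+\lambda^T\psi).$$

This uses $|v_i|\le\lambda_i+\mu_i(t)$, and $v_i=\lambda_i$ when $g_i(y(t))<0$.

For small $\theta$, the total is at least $c(\|u\|^2+\|A(t)v\|^2+D)-C\lambda^T\psi$. If $g_i(y(t))<-c_0$, then $v_i^2\le\rho\lambda_i\le CD$. Applying (16) to the other coordinates gives $\|v\|^2\le C(\|A(t)v\|^2+D)$. ∎

### B.3 Mean-Square Estimates

Write the fast recursion as

$$Z_{n+1}=Z_n-\beta(\hat F_n+e_n),\qquad\hat F_n=F(X_n,Z_n)-(0,\psi_n), \tag{20}$$

where $\beta\psi_n$ is the correction made by the projection. Then $\psi_n\ge0$, $\|\psi_n\|\le\kappa_n$ and $\lambda_{n+1}^T\psi_n=0$. Hence $\lambda_n^T\psi_n\le\beta\kappa_n^2$. Let

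$$\tilde X_n=X_n-\bar x(n\alpha),\qquad\tilde Z_n=Z_n-z(n\alpha),\qquad u_n=Y_n-y(n\alpha),$$

$$D_n=\mu(n\alpha)^T\psi_n-\lambda_n^TG(y(n\alpha)),\qquad a=\varepsilon+\sqrt\vartheta+b.$$

Since $\bar x$ has a Lipschitz derivative,

$$\tilde X_{n+1}=(1-\alpha)\tilde X_n+\alpha u_n+O(\alpha^2). \tag{21}$$

Let $\Phi_n$ and $\nabla\Phi_n$ be the values of $\Phi$ and $\nabla_z\Phi$ at $(n\alpha,Z_n)$. Define

$$\Psi_n=\Phi_n+\beta s_n^T\nabla\Phi_n+C_1\beta^2\|s_n\|^2.$$

For large $C_1$, we have $c\|\tilde Z_n\|^2\le\Psi_n\le C(\|\tilde Z_n\|^2+\beta^2\|s_n\|^2)$.

On $\{n<\tau\}$, (19), (20) and Taylor's formula give

$$\Phi_{n+1}\le\Phi_n-\beta\nabla\Phi_n^T(\hat F_n+e_n)+C\alpha\|\tilde Z_n\|+C\beta^2(1+\kappa_n^2).$$

In $\Psi_{n+1}-\Psi_n$, the terms linear in $s_n,s_{n+1}$ combine into $\beta s_{n+1}^T(\nabla\Phi_{n+1}-\nabla\Phi_n)$, which is $O(\beta^2\|s_{n+1}\|(1+\kappa_n))$. Lemma 2 therefore yields

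$$\begin{aligned}
\Psi_{n+1}\le{}&\Psi_n-c\beta(\|\tilde Z_n\|^2+D_n)+C\beta\|\tilde Z_n\|(\varepsilon+b+\|\tilde X_n\|)\\
&-\beta\nabla\Phi_n^Tm_n+C\beta\|r_n\|+C\beta^2(1+\kappa_n^2+\|s_{n+1}\|^2).
\end{aligned}$$

Let $P_n=E(\Psi_nI_n)$ and $p_n=\max_{j\le n}\|\tilde X_jI_j\|_2$. Since $\Psi_{n+1}\ge0$, we have $P_{n+1}\le E(\Psi_{n+1}I_n)$. By A2 and Young's inequality, there is $c_1>0$ such that, for $n<N$,

$$P_{n+1}\le(1-2c_1\beta)P_n-c_1\beta E(D_nI_n)+C\beta(a^2+p_n^2). \tag{22}$$

As $P_0\le C$, this gives $P_n\le C(e^{-2c_1\beta n}+a^2+p_n^2)$. By (21),

$$p_n\le C\alpha+\alpha\sum_{j<n}\|\tilde Z_jI_j\|_2\le Ca+C\alpha\sum_{j<n}p_j.$$

Gronwall's inequality gives $p_N\le Ca$. With $a_n=a+e^{-c_1\beta n}$, we conclude that

$$P_n\le Ca_n^2,\qquad\|\tilde Z_nI_n\|_2\le Ca_n. \tag{23}$$

Now introduce the weights

$$d_n=d(n\alpha),\qquad\omega_n=\frac1{d_n+a_n},\qquad\eta^*=\varepsilon+\alpha\sum_{n<N}\omega_na_n^2.$$

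They satisfy $\omega_n\ge c$ and $\omega_0\le1$. Since $\alpha\le\beta a$,

$$|\omega_{n+1}-\omega_n|\le C\omega_n\omega_{n+1}(\alpha+\beta e^{-c_1\beta n})\le C\beta\omega_{n+1}. \tag{24}$$

By (22), $c_1\beta E(D_nI_n)\le P_n-P_{n+1}+C\beta a^2$. Multiply by $\varepsilon\omega_n$ and sum by parts. In view of (23) and (24),

$$\alpha\sum_{n<N}\omega_nE\big((D_n+\|\tilde Z_n\|^2+a_n\|\tilde Z_n\|)I_n\big)\le C\eta^*. \tag{25}$$

### B.4 Linearization

When $d(t)>0$, the active set is $\mathcal A(t)=\{i:\mu_i(t)>0\}$. Let $A_0(t)$ consist of the corresponding columns of $A(t)$, and let

$$J(t)=\begin{bmatrix}H(t)&A_0(t)\\-A_0(t)^T&0\end{bmatrix}.$$

By (16) and the uniform positive definiteness of $H$, the inverse of $J(t)$ is uniformly bounded. Let $K(t)$ be the $p\times(p+q)$ matrix formed by the first $p$ rows of $J(t)^{-1}$, with zero columns inserted for the inactive constraints. Set $K(t)=0$ when $d(t)=0$.

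On each interval where $d>0$, the active set is constant and $K$ is Lipschitz with a uniform constant. Hence $d(t)K(t)$ is Lipschitz on all of $[0,T]$. By (24), the deterministic matrices $K_n=\omega_nd_nK(n\alpha)$ satisfy

$$\|K_n\|\le C,\qquad\|K_n-K_{n-1}\|\le C\,\frac{\alpha+\beta e^{-c_1\beta n}}{a_n}\le C\beta. \tag{26}$$

Suppose $n<\tau$ and $d_n>0$, and delete the inactive coordinates from $\hat F_n$ and $\tilde Z_n$. By Taylor's formula, the first reduced vector equals $J(n\alpha)$ times the second, up to an error of order

$$\|\tilde X_n\|+\|\tilde Z_n\|^2+\sum_{i\notin\mathcal A(n\alpha)}\lambda_{i,n}+\sum_{i\in\mathcal A(n\alpha)}\psi_{i,n}.$$

The two sums add up to at most $D_n/d_n$. Since $1-\omega_nd_n=\omega_na_n$, it follows that

$$u_n=K_n\hat F_n+O\big(\|\tilde X_n\|+\omega_n(D_n+\|\tilde Z_n\|^2+a_n\|\tilde Z_n\|)\big). \tag{27}$$

This also holds when $d_n=0$, because then $K_n=0$ and $\omega_na_n=1$.

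By (20), $\alpha\hat F_n=-\varepsilon(\tilde Z_{n+1}-\tilde Z_n)-\alpha e_n+O(\varepsilon\alpha)$. On $\{\tau>N\}$, summation by parts gives

$$\max_{n\le N}\Big\|\alpha\sum_{j<n}K_j\hat F_j\Big\|\le C\varepsilon+\varepsilon\sum_{j=1}^{N-1}\|K_j-K_{j-1}\|\|\tilde Z_j\|+\alpha\max_{n\le N}\Big\|\sum_{j<n}K_je_j\Big\|.$$

Multiply by $I_N$ and take expectations. By (23) and (26), the second term contributes $O(\varepsilon)$. By Lemma 1, the third contributes $O(\sigma\sqrt\alpha+\vartheta+b)$, and $\sigma\sqrt\alpha=\sqrt{\varepsilon\vartheta}\le\varepsilon+\vartheta\le C\eta^*$.

Substitute (27) into (21), sum over $n$, and apply Gronwall's inequality pathwise on $\{\tau>N\}$. With (25) and (17), this gives $\mathcal E\le C(\eta^*+b)$.

It remains to estimate $\eta^*$. We have $\omega_na_n^2\le2a^2/(d_n+a)+2e^{-c_1\beta n}$. Since $d$ is Lipschitz and $\alpha\le a$, the Riemann sum is comparable with the integral. Thus

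$$\eta^*\le C\varepsilon+C\int_0^T\frac{a^2\,dt}{d(t)+a}\le C\Big(\varepsilon+b+\int_0^T\frac{\vartheta\,dt}{\sqrt\vartheta+d(t)}\Big).$$

This proves (5). ∎

## APPENDIX C. PROOF OF THEOREM 3

### C.1 Proof of Part (i)

*The problem.* Let $p=3$, $g_1(y)=\|y\|^2-1$ and $g_2(y)=y_2+y_3$. Let all initial values be zero. Take $U_n=0$, $V_n=0$ and $W_n=(0,w_n)$, where the $w_n$ are independent and uniform on $\{-1,1\}$. Put

$$y(t)=\big(\sqrt{1-d(t)^2},\,-d(t),\,0\big),\qquad\bar x(t)=\int_0^te^{s-t}y(s)\,ds.$$

On $[0,1]$, $\dot{\bar x}_1\ge0.3$. On the curve $\bar x$, prescribe

$$\nabla f(\bar x(t))=-y(t),\qquad f(\bar x(t))=-\int_0^ty(s)^T\dot{\bar x}(s)\,ds.$$

For $x,x'$ on the curve, these data satisfy

$$\|\nabla f(x')-\nabla f(x)\|\le C\|x'-x\|,\qquad|f(x')-f(x)-\nabla f(x)^T(x'-x)|\le C\|x'-x\|^2.$$

By Whitney's extension theorem (Stein, 1970, Chapter VI), data with these properties on a compact set extend to a function with a Lipschitz gradient. Apply it in the plane $x_3=0$, and let $f$ be independent of $x_3$. Then A1 – A3 hold with $\mu(t)=(1/2,0)$ and $H(t)$ the identity matrix. The margin is $d(t)$.

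Since $\alpha\ge\beta^j$, Theorem 1(i) with a large $k$ gives $\mathcal P(\tau\le N)\le\varepsilon\le1/2$. The notation of Appendix B is used below.

*The term $\alpha/\beta$.* Before $\tau$, $\|Y_n\|\le C\beta n$. So $Y_{1,n}\le1/2$ for $n\le c/\beta$, whereas $y_1(t)>0.9$. By (21) and (17),

$$\mathcal E\ge c\varepsilon. \tag{28}$$

The integral in the theorem is at most $\sqrt\beta$. We may therefore assume $\varepsilon\le\sqrt\beta$, so that $\sqrt\beta\le a\le2\sqrt\beta$.

*The error dominates the second multiplier.* We have

$$Y_{3,n+1}=(1-2\beta\lambda_{1,n})Y_{3,n}-\beta\lambda_{2,n}.$$

For small $\beta$, this implies $Y_{3,n}\le0$ up to time $\tau$. On $\{\tau>N\}$, summation gives

$$\alpha\sum_{n<N}\lambda_{2,n}\le\rho\varepsilon+2\rho\Big|\alpha\sum_{n<N}Y_{3,n}\Big|\le\rho\varepsilon+4\rho\max_{n\le N}|X_{3,n}|.$$

Let $\ell_n=E(\lambda_{2,n}I_n)$. Since $\bar x_3=0$, (17) and (28) give

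$$\alpha\sum_{n<N}\ell_n\le C\mathcal E. \tag{29}$$

*Noise keeps the multiplier positive.* Let $r=\theta_0\sqrt\beta$, where $\theta_0>0$ is chosen below, and let $\varphi(\lambda)=\lambda+r(e^{-\lambda/r}-1)$. For $\lambda\ge0$, we have $0\le\varphi\le\lambda$ and $0\le\varphi'\le\min\{1,\lambda/r\}$. Moreover, $\varphi$ is convex, with $\varphi''\ge e^{-2}/r$ on $[0,2r]$.

The increment of $\lambda_{2,n}$ is at least $\beta(w_n-d_n-2\|\tilde Z_n\|)$. If $w_n=1$ and $\|\tilde Z_n\|\le1/8$, it lies in $[\beta/2,r]$ for small $\beta$. Hence, for an absolute constant $c_2>0$ and $n<\tau$,

$$E(\varphi(\lambda_{2,n+1})|\mathcal F_n)-\varphi(\lambda_{2,n})\ge-\beta\Big(\frac{d_n\lambda_{2,n}}r+2\|\tilde Z_n\|\Big)+\frac{c_2\beta^2}r\Big(1-\frac{\lambda_{2,n}}r-8\|\tilde Z_n\|\Big).$$

Let $\varphi_n=E(\varphi(\lambda_{2,n})I_n)\le\ell_n$. Multiply by $rI_n/\beta$, take expectations and use (23):

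$$\frac r\beta\big(\varphi_{n+1}-\varphi_n+C\mathcal P(\tau=n+1)\big)\ge\frac{c_2\beta}2-\Big(d_n+\frac{c_2\beta}r\Big)\ell_n-Cr\big(\sqrt\beta+e^{-c_1\beta n}\big).$$

Here $C$ does not depend on $\theta_0$, provided $\beta\le r$. Fix $\theta_0$ so that $Cr\sqrt\beta\le c_2\beta/4$. Multiply by $\alpha\omega_n$ and sum over $n<N$. Since $\omega_n\le1/(d_n+\sqrt\beta)$, summation by parts and (24) give

$$\varepsilon r\sum_{n<N}\omega_n(\varphi_{n+1}-\varphi_n)\le C\varepsilon+C\alpha\sum_{n<N}\ell_n.$$

The terms containing $\mathcal P(\tau=n+1)$ and $e^{-c_1\beta n}$ contribute $O(\varepsilon)$. Therefore

$$\alpha\sum_{n<N}\beta\omega_n\le C\varepsilon+C\alpha\sum_{n<N}\ell_n\le C\mathcal E,$$

by (28) and (29). Finally, $\beta\omega_n\ge\beta/(d_n+2\sqrt\beta)-e^{-c_1\beta n}$. So the left side is at least $c\int_0^1\beta/(\sqrt\beta+d(t))\,dt-C\varepsilon$. Together with (28), this proves (i).

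### C.2 Proof of Part (ii)

Here $\bar X_N=(1-(1-\alpha)^N)\sqrt{1+\theta}$. Its two possible values differ by more than $2c\sqrt\alpha$ for a suitable $c$. Each query contributes $\alpha/2$ to the Kullback-Leibler divergence between the two laws of the observations, wherever it is made. The total is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Every test between the two values of $\theta$ thus errs with probability at least $1/4$ under one of them. Apply this to the test which selects the value of $\bar X_N$ nearest to the estimate.

### C.3 Proof of Part (iii)

Let $p=2$, $q=1$ and

$$f(x)=-x_1^2/2-x_2/16,\qquad g_1(y)=y_1^4+y_2^4-1,$$

with $X_0=0$, $Y_0=(1/2,0)$, $\lambda_0=0$. The domain is strictly convex and $\nabla f$ never vanishes, so $h$ is single-valued. Since $h(0,x_2)=\{(0,1)\}$, we have $\bar X_{1,n}=0$ for all $n$.

The recursion is deterministic, so Theorem 1(i) gives $\tau>N$ once $\varepsilon$ and $\beta^2/\alpha$ are small. The first coordinate satisfies

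$$Y_{1,n+1}=Y_{1,n}+\beta(X_{1,n}-4\lambda_nY_{1,n}^3).$$

Let $n_1=\lfloor8/\beta\rfloor$. For small $\varepsilon$ and $n\le n_1$, induction gives

$$\lambda_n=0,\quad0\le X_{1,n}\le\tfrac34\alpha n\le6\varepsilon,\quad\tfrac12\le Y_{1,n}\le\tfrac12+6\varepsilon\beta n\le\tfrac34,\quad Y_{2,n}=\tfrac{\beta n}{16}\le\tfrac12,$$

because these bounds imply $g_1(Y_n)<0$. Hence $X_{1,n_1}\ge(1-(1-\alpha)^{n_1})/2\ge2\varepsilon$.

For $n\ge n_1$, let $t_n=\sqrt{8\varepsilon}+\alpha(n-n_1)$. The inequalities $X_{1,n}\ge t_n^2/4$ and $Y_{1,n}\ge t_n$ hold at $n_1$. Suppose that they hold at $n<N$ and that $t_n\le1/(32\rho)$. For small $\beta$, the map $y\mapsto y-4\beta\rho y^3$ is increasing on $[0,\rho]$. Therefore

$$Y_{1,n+1}\ge t_n+\beta(t_n^2/4-4\rho t_n^3)\ge t_n+\beta t_n^2/8\ge t_{n+1},$$

$$X_{1,n+1}\ge(1-\alpha)t_n^2/4+\alpha t_n\ge t_{n+1}^2/4.$$

The first $n$ with $t_n>1/(32\rho)$ is at most $N$. At that time, $X_{1,n}\ge(64\rho)^{-2}$. ∎

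## APPENDIX D. PROOF OF THEOREM 4

Fix $\rho$ and let $\|x\|\le\rho$. Let $\Pi_x$ be the matrix with all rows equal to $\nu_x$, and let

$$u_\gamma=\big(\mathrm{Id}-(1-\gamma)(P_x-\Pi_x)\big)^{-1}(\phi_0-f(x)).$$

The spectral radius of $P_x-\Pi_x$ is less than one. Hence $u_\gamma$ is continuously differentiable in $(x,\gamma)$ for $\gamma\in[0,1]$. It satisfies $u_\gamma=\phi_0-f+(1-\gamma)P_xu_\gamma$.

Differentiate this equation in $x$ at $\gamma=0$, and average with respect to $\nu_x$. Since $\nabla_xP_x(\xi,\xi')=P_x(\xi,\xi')\zeta(x,\xi')$, we get

$$\nabla f(x)=\nu_x(u_0\zeta)=\nu_x(u_\gamma\zeta)+O(\gamma).$$

Let $v_\gamma$ be the centered solution of $v_\gamma-P_xv_\gamma=P_x(u_\gamma\zeta)-\nu_x(u_\gamma\zeta)$. It is bounded and Lipschitz in $x$, uniformly in $\gamma$. Put

$$\Upsilon_0(x,\xi,S)=(u_\gamma(\xi)+f(x)/\gamma)S+v_\gamma(\xi).$$

Since $P_x\zeta=0$, substitution gives

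$$\Upsilon_0(X_n,\xi_n,S_n)-E(\Upsilon_0(X_n,\xi_{n+1},S_{n+1})|\mathcal F_n)=\phi_0(\xi_n)S_n-\nabla f(X_n)+O(\gamma),$$

where $\mathcal F_n$ is generated by both chains up to time $n$. The same construction applies to the estimates of $\nabla g_i(Y_n)$, and is then multiplied by $\lambda_{i,n}$. The ordinary Poisson equation applies to $\phi_i(\xi'_n)-g_i(Y_n)$.

Let $\Xi_n=(\xi_n,S_n,\xi'_n,S'_n)$. Let $\Theta_n$ be $(X_n,Z_n)$ with both components projected onto the balls of radius $\rho$. Combining the above functions, we obtain a function $\Upsilon$ such that, on $\{n<\tau_\rho\}$,

$$e_n=\Upsilon(\Theta_n,\Xi_n)-E(\Upsilon(\Theta_n,\Xi_{n+1})|\mathcal F_n)+b_n,\qquad\|b_n\|\le C\gamma.$$

The decomposition in A2 is given by

$$\begin{aligned}
m_n&=\Upsilon(\Theta_n,\Xi_{n+1})-E(\Upsilon(\Theta_n,\Xi_{n+1})|\mathcal F_n),\\
r_n&=\Upsilon(\Theta_{n+1},\Xi_{n+1})-\Upsilon(\Theta_n,\Xi_{n+1}),\\
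s_n&=-\Upsilon(\Theta_n,\Xi_n).
\end{aligned}$$

On $\{n<\tau_\rho\}$, the vectors $S_n,S_{n+1},S'_n,S'_{n+1}$ and $e_n$ are $O(1/\gamma)$. For such arguments, $\Upsilon$ and its Lipschitz constant in $\Theta$ are $O(\gamma^{-2})$. Also, $\|\Theta_{n+1}-\Theta_n\|\le C\beta/\gamma$. Thus $m_n,s_n,s_{n+1}$ are $O(\gamma^{-2})$ and $r_n=O(\beta\gamma^{-3})$. These bounds hold pathwise, so A2 holds for every $k$. ∎
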